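# Quickest Change Detection over Noisy Links with Harvested Energy: Heartbeats, Droughts and the Value of a Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection by energy harvesting sensors that report to a fusion center over noisy links. Sampling and transmission draw on the same battery, and the fusion center does not see the energy arrivals. Under an average run length (ARL) constraint $\gamma$, we determine to first order the shortest deadline by which the change can be detected with high probability after every history. The result covers arbitrary i.i.d. arrivals, finite-input links with finite divergences, and all growing batteries of size $O(\log\gamma)$. The same formula gives the optimal Lorden and Pollak delays for batteries of size $o(\log\gamma)$. For on-off links with free sampling, it gives the optimal Lorden delay over the whole range. The optimal scheme transmits a heartbeat before the change and announces the change partly by withdrawing it. The delay therefore depends on the large deviations of the harvest. For on-off links, the battery needed for a given delay is an explicit series of effective capacities.

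## I. Introduction

Sensors that live on harvested energy are well suited to watching for rare events, such as damage to a structure or an intrusion. The alarm is usually needed at a remote site, so the harvest must pay for a radio as well as for observations. The receiver hears this radio through noise and does not know how much energy the sensor has.

The standard non-Bayesian measures of detection delay are due to Lorden [1] and Pollak [2]. Geng and Lai [3] applied them to a harvesting sensor that raises the alarm itself. When the energy for one sample arrives with probability $p$ in each slot, they obtained the delay $\log\gamma/(pI)$, where $I$ is the Kullback-Leibler (KL) divergence of the change.

In this paper, the alarm is raised at the far end of a noisy link. This creates a new use for energy. Before the change a sensor needs few samples, so it can spend its harvest on a *heartbeat* that reassures the fusion center. Withdrawing the heartbeat is then a message that costs nothing. However, a *drought*, meaning a long run of poor arrivals, also stops the heartbeat, and droughts of length proportional to $\log\gamma$ do occur in $\gamma$ slots.

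We solve the resulting joint problem of sampling, signalling, storage and stopping to first order (Theorem III.4). Three consequences hold for Lorden's expected delay.

1. A noisy link can be free. Under an explicit necessary and sufficient condition, the delay $\log\gamma/(pI)$ is attained remotely by a sensor that announces the change through silence.
2. The delay depends on the Laplace transform of the arrival law, even as the battery size tends to infinity. In local detection [3], [4] and in channel coding [5] with large batteries, only the mean matters.
3. Overcoming droughts takes a battery of order $\log\gamma$. For on-off links with free sampling, the optimal delay is a piecewise linear function of the battery size, generally with infinitely many pieces.

The closest earlier work falls into two groups. The first keeps the harvesting model. Dey [4] analyzed the local CUSUM test under general arrivals, and [6] treated a Bayesian version. Sensing and quantization policies for a decentralized CUSUM were designed in [7], and fixed-sample decentralized testing was studied in [8]. The second group studies communication without random energy. It includes change detection over error-free links [9] and over a Gaussian multiple access channel [10], and fixed-sample error exponents over noisy channels [11]–[13]. To our knowledge, the optimal delay with both random energy and noisy links has not been determined before.

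Several ingredients are borrowed. Sampling sparingly before the change is the idea of data-efficient detection [14]. Testing a received block against one expected word goes back to the confirmation phase of [15]. Heartbeats are standard in failure detection [16], and effective capacity was introduced in [17]. The lower bounds start from an argument of Lai [18].

Section II gives the model. Section III solves the deadline formulation, and Section IV treats Lorden's and Pollak's formulations. Section V gives numerical examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

There are $M$ sensors and a fusion center. They share a clock, and there is no feedback. Given the change point $t$, all sources of randomness below are independent. Every parameter may depend on the sensor index $j$, which we omit when discussing one sensor.

In slot $k$, a sensor does the following.

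1. It harvests energy $\nu_k\ge0$. The arrivals are i.i.d. with law $\pi$ and mean $m\in(0,\infty)$.
2. It chooses $\mu_k\in\{0,1\}$. If $\mu_k=1$, it pays $e\ge 0$ and observes $X_k$. The law of $X_k$ is $f_0$ for $k<t$ and $f_1$ for $k\ge t$, with $I=D(f_1\|f_0)\in(0,\infty)$.
3. It sends a symbol $x_k$ from a finite alphabet $\mathcal X$ and pays $a(x_k)\ge0$. There is an idle symbol $0$ with $a(0)=0$. The fusion center receives $Y_k\sim W_{x_k}$ over a memoryless link reserved for this sensor.

We assume that the divergences $\Delta(x,x')=D(W_x\|W_{x'})$ are finite and not all zero. A sensor's decisions may depend on its own arrivals and samples so far, and on private random numbers drawn in each slot. The battery starts full, $E_0=C$, and must satisfy
$$E_k=\min\{C,\;E_{k-1}+\nu_k-e\mu_k-a(x_k)\}\ge0 .$$
In particular, the energy spent in any interval is at most $C$ plus the arrivals in that interval.

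The alarm $T$ is a possibly randomized stopping time of the link outputs. We write $P_t$ for the law with change point $t$, and $P_\infty$ for the law with no change. Let $\mathcal F_k$ be generated by all variables of the system through slot $k$. Subject to $\mathbb E_\infty T\ge\gamma$, we minimize one of the following over all sensor policies and stopping times:

$$\begin{aligned}
\text{(P1)}\quad d_1&=\min\{n:\ \sup_t\operatorname{ess\,sup}P_t(T\ge t+n\mid\mathcal F_{t-1})\le\zeta\},\\
\text{(P2)}\quad d_2&=\sup_t\operatorname{ess\,sup}\mathbb E_t[(T-t+1)^+\mid\mathcal F_{t-1}],\\
\text{(P3)}\quad d_3&=\sup_t\mathbb E_t[T-t\mid T\ge t].
\end{aligned}$$

Problems (P2) and (P3) are those of Lorden and Pollak, and $d_3\le d_2$. Problem (P1) is the deadline version of (P2). We denote the optimal values by $d_i^*$.

Put $A=\log\gamma$. As $\gamma\to\infty$, we assume
$$\zeta\to0,\qquad \log(1/\zeta)=o(A),\qquad C_j\to\infty,\qquad C_j/A\to c_j\in[0,\infty).$$

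## III. Asymptotically Optimal Solution for the Deadline Formulation

We first define the rate of a sensor. Droughts are described by
$$\psi(\theta)=-\log\mathbb E\exp(-\theta\nu_1),\qquad J(q)=\sup_{\theta\ge0}[\psi(\theta)-\theta q],\quad 0\le q\le m .$$
We use the following standard facts about Cramér's function $J$ [19].

- It is nonincreasing and vanishes only at $m$.
- The average of $n$ arrivals is at most $q$ with probability at most $\exp(-nJ(q))$.
- If $J(q)<\infty$, there is a law $\pi^q$ with mean $q$ and $D(\pi^q\|\pi)=J(q)$. It is an exponential tilt of $\pi$, or the point mass at the lowest point of the support.
- The effective capacity $\alpha(\theta)=\psi(\theta)/\theta$ increases to $m$ as $\theta\downarrow0$, and
$$\alpha(\theta)=\min_q\,[q+J(q)/\theta].\tag{1}$$

For a law $P$ on $\mathcal X$, let $s(P)=\sum_xP(x)a(x)$. With $V$ ranging over laws of a pair $(x,x')$ whose first marginal is $P$, define
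$$G_P(r)=\max\{\mathbb E_V\Delta(x,x'):\mathbb E_Va(x')\le r\},$$
$$\varphi_P(y)=\min\{\mathbb E_Va(x'):\mathbb E_V\Delta(x,x')\ge y\},$$
where $\min\emptyset=\infty$. Thus $\varphi_P(y)\le r$ if and only if $G_P(r)\ge y$. Here $P$ describes the post-change signal, and $\varphi_P(y)$ is the power of the cheapest heartbeat at divergence $y$ from it. Let
$$\sigma_P(y)=\big(ey^+/I+s(P)-m\big)^+ .$$
The *reserve function* is
$$B_P(y)=\sup_{k\ge0,\ q_1,\dots,q_k}\Big\{\sum_{i=1}^k\big[\varphi_P(y-z_i)-q_i\big]+\sigma_P(y-z_k)\Big\},\qquad z_i=\sum_{l\le i}J(q_l),\tag{2}$$
where $z_0=0$, and $q_i\in[0,m]$ with $J(q_i)<\infty$. The *rate* of the sensor is
$$R(\beta)=\max\{\rho\in[0,I]:\ s(P)\le m\text{ and }B_P(\rho)\le\beta\text{ for some }P\}.\tag{3}$$

To read (2), measure time in units of the delay, and let $y$ be the false alarm exponent that the sensor must supply. Successive droughts $q_1,\dots,q_i$ already have exponent $z_i$. The heartbeat therefore needs to supply only $y-z_i$, while the harvest brings in $q_i$. If the change then occurs, sampling and signalling exceed the mean harvest by $\sigma_P$. The reserve is the worst total deficit.

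**Proposition III.1.** The maximum in (3) is attained, and $R$ is positive, nondecreasing and concave. The function
$$\Phi(\delta)=\delta\sum_{j=1}^M R_j(c_j/\delta)$$
is strictly increasing, and $\Phi(\delta^*)=1$ for a unique $\delta^*>0$.

*Proof.* The functions $\varphi$ and $\sigma$, and hence $B$, are convex and lower semicontinuous in $(P,y)$ and nondecreasing in $y$. This gives attainment and concavity, and monotonicity is clear.

Some $x$ has $\Delta(x,0)>0$. Let $P$ put a small mass on $x$ and the rest on $0$. Then $\varphi_P(\rho)=\sigma_P(\rho)=0$ for small $\rho>0$, so $R(0)>0$.

By concavity, $\delta[R(c/\delta)-R(0)]$ is nondecreasing in $\delta$, so $\Phi$ is strictly increasing. It is continuous and lies between $\delta\sum_jR_j(0)$ and $\delta\sum_jI_j$. ∎

The next lemma bounds the deadline of every scheme.

**Lemma III.2.** $\liminf d_1^*/A\ge\delta^*$.

*Proof.* See Appendix B. ∎

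We now construct a scheme that meets this bound.

**Parameters.** Fix $\delta>\delta^*$, a small $\varepsilon>0$, and large integers $K$ and $n$, none depending on $\gamma$. For each sensor, let $\beta=c/\delta$ and let $(\rho^*,P^*)$ attain $R(\beta)$. Set $\rho=(1-\varepsilon)\rho^*$. Let $P$ be the mixture of $P^*$, with weight $1-\varepsilon$, and the idle symbol.

A *block* has $n$ slots. A *frame* has $K_0$ idle blocks followed by $K$ active blocks, where $K_0$ is fixed so that $(K_0-1)m>e+m$ for every sensor. Put
$$L=\big\lceil \delta A/((K+K_0)n)\big\rceil .$$

**Words.** The *script* is the word consisting of one segment of $\lfloor nP(x)\rfloor$ copies of each symbol $x$. To form the *heartbeat of level* $y$, take $V$ attaining $\varphi_P(y)$. Fill the segment of $x$ with one run of $\lfloor nV(x,x')\rfloor$ copies of each $x'$. In both words, leftover slots are idle.

**Tests.** Let $g_n=o(n)$ be a tolerance, chosen in Appendix C.

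- A *sample test of level* $y$ takes $\lfloor ny/I\rfloor\le n$ samples. It passes if their log likelihood ratio is at least $ny-g_n$.
- The fusion center *accepts* a block if, for all $x,x'$ and every interval $\mathcal I$ within the segment of $x$,
$$\sum_{k\in\mathcal I}\log\frac{dW_x}{dW_{x'}}(Y_k)\ge|\mathcal I|\,\Delta(x,x')-g_n .$$

**Energy.** The battery is divided into $KL$ accounts, which the active blocks use in cyclic order. Each account has a balance $nb$ and a level $y$, initially $(b,y)=(\beta,\rho)$.

The *income* $q$ of an active block is the average arrival in the preceding block, capped at $m$. It is *good* if $q\ge(1-\varepsilon/2)m$. The arrivals in the first $K_0-1$ blocks of a frame form a *fund* for that frame, capped at $n(e+m)$.

**Sensor rule.** The sensor starts the active blocks in *alert* mode if the fund is full, and in *heartbeat* mode otherwise. It switches to heartbeat mode for the rest of the frame at the first block whose income is not good, or after the first failed sample test.

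- In an alert block, it sends the script and runs a sample test of level $y$. If the test passes, it sets $b\leftarrow b+q-ey/I-s(P)$ and then $y\leftarrow0$. If the test fails, it charges the block to the fund and sets $b\leftarrow b+q$.
- In a heartbeat block, it sets $y\leftarrow(y-J(q))^+$, sends the heartbeat of this new level, and sets $b\leftarrow b+q-\varphi_P(y)$.
- After either kind of block, if $b\ge\beta$, it *resets* the account to $(\beta,\rho)$.

**Stopping rule.** A frame is accepted if all its active blocks are accepted for all sensors. From frame $L$ on, the fusion center stops as soon as at least $(1-\varepsilon)L$ of the last $L$ frames have been accepted.

**Lemma III.3.** For every $\delta>\delta^*$ there are $\varepsilon,K,n$ such that, for all large $\gamma$, this scheme obeys the energy constraint, has $\mathbb E_\infty T\ge\gamma$, and has $d_i\le(\delta+o(1))A$ for $i=1,2,3$.

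*Proof.* See Appendix C. ∎

The two lemmas give the main result.

**Theorem III.4.** As $\gamma\to\infty$,
$$d_1^*\sim\delta^*\log\gamma,\qquad\text{where}\quad \delta^*\sum_{j=1}^MR_j(c_j/\delta^*)=1 .$$
Moreover, $d_3^*\le d_2^*\le(\delta^*+o(1))\log\gamma$.

## IV. Asymptotically Optimal Solution for Lorden's and Pollak's Formulations

We now evaluate $R$ in two cases and show that the scheme also minimizes the expected delay in them. We call a sensor *on-off* if $\mathcal X=\{0,1\}$, $a(1)=1$ and $m\le1/2$. For such a sensor, write $\lambda=\Delta(1,0)$ and $\kappa=\Delta(0,1)$.

**Proposition IV.1.** For every sensor,
$$R(0)=\max_{0\le u\le1,\ eu+s(P)\le m}\ \min\Big\{Iu,\ \inf_q\,[J(q)+G_P(q)]\Big\}.\tag{4}$$
For an on-off sensor, let $s=P(1)\le m$, $\eta=e/I$ and $h=(\rho-\lambda s)/\kappa$. Then
$$B_P(\rho)=\max\Big\{\sum_{i\ge1}\Big(h-\alpha\big(\tfrac\kappa i\big)\Big)^+,\ \ \eta\rho+s-m+\sum_{i\ge1}\Big(h-\alpha\big(\tfrac{\kappa}{i+\kappa\eta}\big)\Big)^+\Big\}.\tag{5}$$
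If also $e=0$, then
$$R(\beta)=\min\Big\{I,\ \lambda m+\inf_{k\ge1}\frac\kappa k\Big(\beta+\sum_{i=1}^k\alpha(\kappa/i)\Big)\Big\}.\tag{6}$$

*Proof.* The terms $k=0,1$ of (2) show that $B_P(\rho)\le0$ requires $\sigma_P(\rho)=0$ and $\varphi_P(\rho-J(q))\le q$ for all $q$. By monotonicity, these conditions are also sufficient. This gives (4).

For an on-off sensor, $G_P(r)=\lambda s+\kappa\min\{r,1-s\}$. If $h>m$, both sides of (5) are infinite. Otherwise $h\le m\le1-s$, so
$$\varphi_P(\rho-z)=(h-z/\kappa)^+,\qquad \sigma_P(\rho-z)=\max\{0,\ \eta(\rho-z)+s-m\}.$$
The indices in (2) with $h-z_i/\kappa\le0$ come last, and deleting them does not decrease the expression. We may therefore drop the positive part in $\varphi_P$.

For fixed $k$, the function $J(q_l)$ then has coefficient $-(k-l+1)/\kappa$ in the first branch of the maximum. In the second branch its coefficient is $-(k-l+1)/\kappa-\eta$. Optimizing each $q_l$ by (1), and then $k$, gives (5). When $e=0$, the choice $s=m$ is best, and (6) follows. ∎

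**Theorem IV.2.** If $c_j=0$ for all $j$, then
$$d_2^*\sim d_3^*\sim\frac{\log\gamma}{\sum_jR_j(0)} .$$

*Proof.* The upper bound is Lemma III.3. The lower bound is proved in Appendix D. ∎

**Remark IV.3.** This lower bound also holds for fixed capacities, and with $\beta=0$ the scheme needs only $C\ge n(e+3m)$. Thus large fixed batteries come arbitrarily close to the constant in Theorem IV.2.

**Theorem IV.4.** If all sensors are on-off with $e_j=0$, then $d_2^*\sim\delta^*\log\gamma$ for all $c_1,\dots,c_M$, with $R_j$ given by (6). For one sensor,
$$d_2^*\sim\max\left\{\frac{\log\gamma}{I},\ \sup_{k\ge1}\frac{k\log\gamma-\kappa C}{k\lambda m+\kappa\sum_{i=1}^k\alpha(\kappa/i)}\right\}.\tag{7}$$

*Proof.* The upper bound is Lemma III.3, and the lower bound is proved in Appendix E. Solving $\delta R(c/\delta)=1$ with (6) gives (7). ∎

The maximizing $k$ in (7) is the length of the most dangerous drought, measured in detection delays.

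**Remark IV.5.** Suppose that $I\ge(\lambda+\kappa)m$ and that the arrivals have variance $v\in(0,\infty)$. Then $\alpha(\kappa/i)$ is strictly increasing in $i$, so (7) has infinitely many linear pieces. Since $\alpha(\theta)=m-v\theta/2+o(\theta)$, the first series in (5) is asymptotic to $(\kappa v/2)\log(1/(m-h))$ as $h\uparrow m$. Hence
$$(\lambda+\kappa)m-R(\beta)=\exp\big(-(2+o(1))\beta/(\kappa v)\big),\qquad\beta\to\infty .$$

## V. Numerical Examples

The values below are evaluations of the formulas. Both examples use one on-off sensor with Bernoulli($p$) arrivals, so $\psi(\theta)=-\log(1-p+p\exp(-\theta))$.

The first example is the model of [3] with a noisy link added, so $e=1$ and $c=0$. By (1) and (4),
$$R(0)=\min\Big\{pI,\ \frac{I(\lambda p+\psi(\kappa))}{I+\lambda}\Big\}.$$
The local delay $\log\gamma/(pI)$ is therefore attained remotely if and only if $\psi(\kappa)\ge pI$. In that case the script is pure silence.

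For $p=0.1$, $I=0.5$ and $\lambda=\kappa=1$, we have $\psi(\kappa)=0.065>pI$, and the optimal delay is $20\log\gamma$. Without the heartbeat term $\psi(\kappa)$, the formula would give $30\log\gamma$.

The second example shows the effect of storage. Take $e=0$, $p=0.1$, $\lambda=\kappa=4$ and $I\ge0.8$. The first corners of (7) are as follows.

| $C/\log\gamma$ | 0 | 0.033 | 0.069 | 0.102 | $\to\infty$ |
|---|---|---|---|---|---|
| $\lim d_2^*/\log\gamma$ | 1.99 | 1.72 | 1.59 | 1.51 | 1.25 |

Without a heartbeat, the constant would be $1/(\lambda p)=2.5$.

## VI. Conclusion

We have found the first-order optimal detection deadline for harvesting sensors that report over noisy links, as a function of the arrival laws, links, sampling costs and battery sizes. The optimal sensor keeps a reserve and weakens its heartbeat in a drought by as much as the rarity of that drought permits. The same scheme minimizes the expected delay in the settings of Theorems IV.2 and IV.4.

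In the other cases with some $c_j>0$, we have proved only the upper bound on expected delay. The exact constant for a fixed small battery also remains open.

## Appendix A: Supporting Facts for the Lower Bounds

**1) A quiet interval** (after [18]). If $\mathbb E_\infty T\ge\gamma$ and $N<\gamma$ is a positive integer, then some $t$ has $P_\infty(T\ge t)>0$ and
$$P_\infty(T<t+N\mid T\ge t)\le N/\gamma.\tag{8}$$
Otherwise $P_\infty(T>iN)<(1-N/\gamma)^i$ for all $i\ge1$, which gives $\mathbb E_\infty T<\gamma$.

**2) Restarting.** By (8), a positive-probability set of histories in $\{T\ge t\}$ has conditional probability at most $N/\gamma$ of an alarm in the next $N$ slots. By Fubini's theorem, for almost every such history, the bounds defining $d_1$ and $d_2$ hold for almost all its continuations. Freeze one of these histories and restart the clock. For (P1) and (P2), we may thus assume
$$P_\infty(T\le N)\le N/\gamma,\tag{9}$$
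with independent sensors whose initial charges are at most $C_j$.

**3) Absolute continuity.** The laws $W_x$ are mutually absolutely continuous. Hence $P_\infty$ on $\mathcal F_k$ is equivalent to a product of copies of $\pi$, $f_0$, $W_0$ and the law of the random numbers.

Suppose a history is generated by drawing each coordinate from a conditional law that is absolutely continuous with respect to its factor. Then its law is absolutely continuous with respect to $P_\infty$, so the bounds defining $d_1$ and $d_2$ apply after it. This includes histories in which the link outputs were produced by a *different copy* of the sensor.

**4) Data processing.** Let $\log N=o(A)$. If an event has probability $1-o(1)$ under $Q$ and at most $N/\gamma$ under $Q^0$, then
$$D(Q\|Q^0)\ge(1-o(1))\log(\gamma/N)-\log2=(1-o(1))A.\tag{10}$$
We compute divergences by the chain rule. Up to a bounded stopping time, the divergence is the expected sum of the conditional divergences of the coordinates.

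Below, a *ghost* is an auxiliary copy of a sensor that follows the same policy.

## Appendix B: Proof of Lemma III.2

Suppose that $d_1\le n=\lceil\delta A\rceil$ along a sequence $\gamma\to\infty$, for some $\delta>0$. We show that $\Phi(\delta)\ge1$. Assume (9) with $N=n^2$, and divide the first $N$ slots into $n$ windows of length $n$.

**Step 1: the cheapest post-change signal.** Fix a sensor and a window $w$, and let the change occur at the start of $w$. Consider the expected transmit energy per slot in $w$, given the sensor's earlier history. Let $s_w$ be its essential infimum.

Let ghost $w$ have a pre-change history conditioned on this expectation being at most $s_w+1/n$, followed by the change. Let $P_w$ be its expected empirical input law in window $w$. Then $s(P_w)\le s_w+1/n$.

Under a change at slot 1, all sensor histories are absolutely continuous with respect to the pre-change ones. That run therefore spends at least $ns_w$ in expectation in each window $w$. Hence
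$$\frac1n\sum_{w=1}^n s(P_w)\le m+\frac C{n^2}+\frac1n.\tag{11}$$

**Step 2: two ways to imitate a change.** Given a starting window $v$ and values $q_1,q_2,\dots$ with finite $J$, let the arrivals have law $\pi^{q_i}$ in window $v+i-1$. Define $z_i$ as in (2). We consider two kinds of imitation in window $w$.

- *Link imitation*, with $w=v+i-1$. The sensor samples from $f_0$ throughout and has mean transmit power $r$ in window $w$. Its link outputs in $w$ are replaced by those of an independent ghost $w$. We assign the cost $z_i+G_{P_w}(r)$.
- *Sample imitation*, with $w=v+k$ and $k\ge0$. After $k$ windows of modified arrivals, the arrivals return to $\pi$ and the samples come from $f_1$. If $u$ is the mean sampling rate in $w$, we assign the cost $z_k+Iu$.

In both cases, the divergence of the link outputs through window $w$ from their $P_\infty$ law is at most $n$ times the cost. For sample imitation, this follows from the chain rule and data processing.

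For link imitation, include the independent ghost in both measures. The arrivals contribute $nz_i$. The replaced outputs contribute $\sum_l\mathbb E\Delta(\tilde x_l,x_l)$, summed over the window, where $\tilde x_l$ is the ghost's input. This sum is at most $nG_{P_w}(r)$.

Let $\rho_w$ be the infimum of all these costs. Sample imitation with $k=0$ shows that $0\le\rho_w\le I$.

Choose one imitation in window $w$ for each sensor, and run them independently. By Appendix A.3, the fusion center stops by the end of $w$ with probability at least $1-\zeta$. So (9) and (10) give, uniformly in $w$,
$$\sum_j\rho_{j,w}\ge(1-o(1))/\delta.\tag{12}$$

**Step 3: energy balance.** Fix $k$, values $q_1,\dots,q_k$, and $v\le n-k$. Let $r_i$ be the mean transmit power in window $v+i-1$ under the modified arrivals. By causality, $r_i$ does not depend on the later $q$'s. The definition of $\rho_w$ therefore gives
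$$r_i\ge\varphi_{P_{v+i-1}}(\rho_{v+i-1}-z_i).$$
In the sample imitation in window $v+k$, the sampling rate $u$ and the transmit power $s$ satisfy
$$Iu\ge(\rho_{v+k}-z_k)^+,\qquad s\ge s_{v+k}\ge s(P_{v+k})-1/n .$$
The energy constraint over $k$ windows and over $k+1$ windows gives
$$\sum_{i=1}^k(r_i-q_i)\le \frac Cn,\qquad \sum_{i=1}^k(r_i-q_i)+eu+s-m\le \frac Cn .$$
Combining these inequalities,
$$\sum_{i=1}^k\big[\varphi_{P_{v+i-1}}(\rho_{v+i-1}-z_i)-q_i\big]+\sigma_{P_{v+k}}(\rho_{v+k}-z_k)\le\frac{C+1}n.\tag{13}$$

**Step 4: averaging.** Pass to a subsequence along which $n^{-1}\sum_w(P_w,\rho_w)$ converges to some $(P,\rho)$ for every sensor. Average (13) over $v=1,\dots,n-k$, and apply Jensen's inequality to each term. For fixed $k$, each shifted average has the same limit $(P,\rho)$.

By lower semicontinuity, the expression in braces in (2), at $y=\rho$, is at most $c/\delta$. This holds for every $k$ and all $q_i$, so $B_P(\rho)\le c/\delta$. By (11), $s(P)\le m$. Hence $\rho\le R(c/\delta)$ for every sensor, and (12) gives $\Phi(\delta)\ge1$. ∎

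## Appendix C: Proof of Lemma III.3

**Step 1: energy feasibility.** Put $m'=(1-\varepsilon)m$. Define $\sigma'$ as $\sigma_P$ with $m'$ in place of $m$, and define $B'$ by (2) using $\varphi_P$ and $\sigma'$. We have
$$\varphi_P((1-\varepsilon)y)\le(1-\varepsilon)\varphi_{P^*}(y),\qquad \sigma'((1-\varepsilon)y)=(1-\varepsilon)\sigma_{P^*}(y),$$
the first by convexity. Also $\rho-z\le(1-\varepsilon)(\rho^*-z)$ for $z\ge0$. Finally, $\varphi_{P^*}(\rho^*)\le m$, since otherwise taking all $q_i=m$ would make $B_{P^*}(\rho^*)$ infinite. It follows that
$$s(P)\le m',\qquad\varphi_P(\rho)\le m',\qquad B'(\rho)\le\beta.\tag{14}$$

The function $B'$ vanishes for $y\le0$. Taking $k=0$ in its definition gives the first inequality below, and prepending $q$ to a sequence gives the second:
$$\sigma'(y)\le B'(y),\qquad \varphi_P(y')+B'(y')\le B'(y)+q\quad\text{for }y'=(y-J(q))^+.\tag{15}$$

We claim that every account always satisfies $b\ge B'(y)\ge0$.

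- At the start and after a reset, this follows from (14).
- A heartbeat block preserves it by (15).
- A passed alert block costs at most $ey/I+s(P)\le m'+\sigma'(y)\le q+b$ per slot, and ends at level $0$.
- A failed alert block only increases $b$. It costs at most $n(e+m)$ and occurs at most once per frame, so the fund covers it.

The accounts, the fund, and the current and next incomes together never exceed $KLn\beta+n(e+3m)$. This is at most $C$ for large $\gamma$, because $KLn\beta=cAK/(K+K_0)+O(1)$ and $C\to\infty$. By induction over slots, the battery holds at least the energy recorded in these items. The scheme is therefore feasible.

**Step 2: the tests.** For a random walk $S_i$ with integrable steps, $n^{-1}\max_{i\le n}|S_i-\mathbb ES_i|\to0$ almost surely. So we can choose $g_n=o(n)$ such that two probabilities tend to one: that the script is accepted, and that a sample test under $f_1$ passes, uniformly in its level.

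Under $f_0$, Markov's inequality shows that a sample test of level $y$ passes with probability at most $\exp(-ny+g_n)$.

When a heartbeat of level $y$ is sent, the product of the ratios $dW_x/dW_{x'}$ over its runs has mean one. On acceptance, its logarithm is at least $ny-|\mathcal X|^2(g_n+\max\Delta)$. So this heartbeat is accepted with probability at most $\exp(-ny+o(n))$, uniformly in $y$.

**Step 3: delay.** Take $n$ large, given $\varepsilon$ and $K$. By Step 2 and the law of large numbers for the arrivals, a frame that starts after the change is accepted with probability at least $1-\varepsilon/2$, whatever the past.

By Hoeffding's inequality, $L$ such frames fail to produce an alarm with conditional probability at most $\exp(-\varepsilon^2L/2)$. This is at most a fixed negative power of $\gamma$, so it is eventually below $\zeta$. Hence
$$d_1\le(L+1)(K+K_0)n=\delta A+O(1).$$
Applying the same bound to successive groups of $L$ frames gives $d_3\le d_2\le(\delta+o(1))A$.

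**Step 4: scores.** Give each active block the nonnegative score
$$\xi=\min\{J(q),\rho\}+y\,\mathbf 1\{\text{alert, sample test passed}\}+y'\,\mathbf 1\{\text{heartbeat, block accepted}\},$$
where $y$ is the level before the block and $y'=(y-J(q))^+$.

The Chernoff bound gives $P(J(q)>x)\le\exp(-nx)$, and therefore $\mathbb E\exp(n\min\{J(q),\rho\})\le1+n\rho$. Reveal each income only when it is used. It is then independent of everything revealed earlier. By Step 2,
$$\mathbb E_\infty[\exp(n\xi)\mid\text{past}]\le\exp(o(n)),\tag{16}$$
uniformly in the past and in $\gamma$.

**Step 5: the score behind an accepted block.** By (14), a use of an account with good income raises $b$ by at least $\varepsilon m/2$, unless it is a passed alert block with $y>0$. That exception occurs at most once between resets. Hence any
$$N_0=2\lceil2\beta/(\varepsilon m)\rceil+3$$
consecutive uses with good income include a reset. Let
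$$H=\big\lceil\rho/\min\{J((1-\varepsilon/2)m),\rho\}\big\rceil .$$
Neither $N_0$ nor $H$ depends on $n$ or $\gamma$.

Consider an accepted block that is not a failed alert block. We claim that its score and the scores of the previous $N_0H$ uses of its account add up to at least $\rho$. If there are fewer previous uses, we take all of them.

Suppose first that these uses include a reset or reach back to the start. Since then, the level has fallen from $\rho$ to its present value $y$, and each fall is at most the score of that use. The present block scores at least $y$, so the total is at least $\rho$.

Otherwise, each of the $H$ groups of $N_0$ uses contains an income that is not good. These incomes alone contribute at least $\rho$. This proves the claim.

**Step 6: false alarms.** An alarm at a given frame requires, for each sensor, at least $(1-\varepsilon)L(K-1)$ blocks of the kind in Step 5. They belong to distinct accounts. Hence the scores of sensor $j$ over its last $(N_0H+1)L$ frames total at least $(1-\varepsilon)L(K-1)\rho_j$.

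By (16), the independence of the sensors and Markov's inequality, this event has $P_\infty$-probability at most
$$\exp\Big\{-nL\Big[(1-\varepsilon)^2(K-1)\sum_jR_j(c_j/\delta)-o_n(1)\Big]\Big\},$$
where $o_n(1)\to0$ as $n\to\infty$ with $\varepsilon$ and $K$ fixed.

We have $nL\ge\delta A/(K+K_0)$ and $\Phi(\delta)>1$. Choose $\varepsilon$ small, then $K$ large, then $n$ large. The bound is then at most $\gamma^{-1-\varepsilon'}$ for some $\varepsilon'>0$. A union bound gives $P_\infty(T\le2\gamma)\le2\gamma^{-\varepsilon'}\le1/2$ for large $\gamma$, so $\mathbb E_\infty T\ge\gamma$. ∎

## Appendix D: Proof of Theorem IV.2

Suppose that $d_3+1\le\delta A$ along a sequence $\gamma\to\infty$. Take $t$ from (8) with $N=\lceil A^2\rceil$, and let $\tau=\min\{T-t+1,N\}$. Under $P_t(\cdot\mid T\ge t)$, we have $\bar\tau=\mathbb E\tau\le\delta A$, and $T<t+N$ with probability $1-o(1)$.

Under this law, consider the $\tau$ slots starting at $t$. Let $\bar\tau u_j$ be the expected number of samples taken by sensor $j$ in these slots. Let $\bar\tau P_j(x)$ be its expected number of uses of symbol $x$. By Wald's identity,
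$$e_ju_j+s(P_j)\le m_j+C_j/\bar\tau .$$

Fix a set $\Omega$ of sensors, and values $q_j$ with $J_j(q_j)<\infty$ for $j\notin\Omega$. Give each sensor outside $\Omega$ a ghost with the same history before $t$. From $t$ on, the ghost has fresh arrivals, fresh random numbers and samples from $f_1$.

Under $Q^0$, the real system follows $P_\infty(\cdot\mid T\ge t)$. The law $Q$ differs from slot $t$ on in three ways:

- the samples taken by sensors in $\Omega$ come from $f_1$;
- each real sensor $j\notin\Omega$ has arrival law $\pi^{q_j}$;
- for $j\notin\Omega$, the fusion center hears the ghost.

Under $Q$, the fusion center and the sensors that it hears follow $P_t(\cdot\mid T\ge t)$. By Wald's identity, a real sensor $j\notin\Omega$ spends at most $C_j+q_j\bar\tau$ in expectation during the $\tau$ slots. The chain rule up to slot $t+\tau-1$ and (10) give
$$(1-o(1))A\le\bar\tau\Big[\sum_{j\in\Omega}I_ju_j+\sum_{j\notin\Omega}\big(J_j(q_j)+G_{P_j}(q_j+C_j/\bar\tau)\big)\Big].$$

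Taking $\Omega$ to be all sensors shows that $\bar\tau\ge(1-o(1))A/\sum_jI_j$. Hence $C_j/\bar\tau\to0$.

The pairs $(u_j,P_j)$ do not depend on $\Omega$ or the $q_j$. Pass to a subsequence along which they converge. Their limits are feasible in (4), and $G$ is jointly upper semicontinuous. Take the limit, and then the infimum over $\Omega$ and the $q_j$. This yields $1\le\delta\sum_jR_j(0)$. ∎

## Appendix E: Proof of Theorem IV.4

Suppose that $d_2\le d=\delta A$ along a sequence $\gamma\to\infty$. Fix a set $\Omega$ of sensors, integers $k_j\ge1$ for $j\notin\Omega$, and a common multiple $K$ of the $k_j$. For $1\le i\le k_j$, let $q_{j,i}$ attain (1) at $\theta=\kappa_j/(k_j-i+1)$. Put $n_0=\lceil A^2\rceil$, and assume (9) with $N=Kn_0$.

**Step 1: consecutive random windows.** Run $K$ copies of the fusion center simultaneously, with alarms $T_1,\dots,T_K$. Define
$$t_1=1,\qquad \tau_w=\min\{(T_w-t_w+1)^+,n_0\},\qquad t_{w+1}=t_w+\tau_w .$$
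Window $w$ is $[t_w,t_{w+1})$. Whether a slot belongs to it is determined by earlier slots. The centers are fed as follows, with independent link noise.

- For $j\in\Omega$, center $w$ hears its own copy of sensor $j$. This copy observes $f_0$ before $t_w$ and $f_1$ afterwards.
- For $j\notin\Omega$, there is one ghost, which observes $f_1$ from slot 1. The windows are divided into consecutive groups of $k_j$. Each group has its own real copy of the sensor, which always observes $f_0$. Its arrival law is $\pi^{q_{j,i}}$ in the $i$th window of the group and $\pi$ elsewhere. Center $w$ hears the real copy of its group before $t_w$, and the ghost from $t_w$ on.

Call this law $Q$. Applying Appendix A.3 on each event $\{t_w=t\}$ gives $\mathbb E_Q(T_w-t_w+1)^+\le d$. Hence $\mathbb E_Q\tau_w\le d$ and $Q(T_w<t_{w+1})\ge1-d/n_0$.

**Step 2: one inequality per window.** Define $Q^0_w$ by the same construction with three changes:

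- the copies in $\Omega$ that feed center $w$ always observe $f_0$;
- the real copies of the groups containing $w$ always have arrival law $\pi$;
- center $w$ never switches to the ghosts.

Under $Q_w^0$, center $w$ sees the law $P_\infty$, so $Q^0_w(T_w<t_{w+1})\le N/\gamma$.

Let $S_{j,w}$ and $H_{j,w}$ count the ones sent in window $w$ by the ghost and by the real copy, respectively. Write $q_j(w)$ for the arrival mean assigned to window $w$. We have $\Delta(\tilde x,x)\le\lambda\tilde x+\kappa x$. So the chain rule up to slot $t_{w+1}-1$ and (10) give
$$(1-o(1))A\le d\sum_{j\in\Omega}I_j+\sum_{j\notin\Omega}\mathbb E_Q\Big[\lambda_jS_{j,w}+\kappa_jH_{j,w}+\sum_{w'}J_j(q_j(w'))\,\tau_{w'}\Big],\tag{17}$$
where $w'$ runs over the windows up to $w$ in the group of sensor $j$ that contains $w$.

**Step 3: summation.** Fix $j\notin\Omega$ and drop the index. The windows are contiguous, so Wald's identity for the ghost gives
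$$\sum_w\mathbb E_QS_w\le C+mKd .$$
Number the windows of one group $1,\dots,k$. Its real copy satisfies
$$\sum_i\mathbb E_QH_i\le C+\sum_iq_i\,\mathbb E_Q\tau_i .$$
When (17) is summed over this group, the term $J(q_i)\tau_i$ appears $k-i+1$ times. By the choice of $q_i$, the last two terms of (17) therefore total at most
$$\kappa C+\sum_{i=1}^k\big[\kappa q_i+(k-i+1)J(q_i)\big]\mathbb E_Q\tau_i\le\kappa\Big(C+d\sum_{i=1}^k\alpha(\kappa/i)\Big).$$

Sum (17) over all $w$ and divide by $KA$. Let $\gamma\to\infty$, and then let $K\to\infty$. We obtain
$$1\le\delta\sum_{j\in\Omega}I_j+\delta\sum_{j\notin\Omega}\Big[\lambda_jm_j+\frac{\kappa_j}{k_j}\Big(\frac{c_j}\delta+\sum_{i=1}^{k_j}\alpha_j(\kappa_j/i)\Big)\Big].$$
By (6), the infimum of the right side over $\Omega$ and the $k_j$ is $\Phi(\delta)$. Hence $\delta\ge\delta^*$. ∎

## References

[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

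[2] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[3] J. Geng and L. Lai, "Non-Bayesian quickest detection with stochastic sample right constraints," arXiv:1302.3834, 2013.

[4] S. Dey, "Asymptotic performance analysis of non-Bayesian quickest change detection with an energy harvesting sensor," arXiv:2001.04752, 2020.

[5] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] J. Geng, E. Bayraktar and L. Lai, "Bayesian quickest change-point detection with sampling right constraints," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] S. Biswas, S. Knorn, S. Dey and A. Ahlén, "Quantized non-Bayesian quickest change detection with energy harvesting," in *Proc. IEEE GLOBECOM*, 2018.

[8] A. Tarighati, J. Gross and J. Jaldén, "Decentralized hypothesis testing in energy harvesting wireless sensor networks," arXiv:1605.03316, 2016.

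[9] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[10] L. Zacharias and R. Sundaresan, "Decentralized sequential change detection using physical layer fusion," arXiv:0707.3248, 2007.

[11] S. Sreekumar and D. Gündüz, "Distributed hypothesis testing over noisy channels," arXiv:1704.01535, 2017.

[12] C. Bouette and M. Wigger, "Multi-sensor distributed hypothesis testing in the low-power regime," arXiv:2511.00645, 2025.

[13] A. Bounhar, M. Sarkiss and M. Wigger, "Distributed detection under stringent resource constraints," arXiv:2601.07989, 2026.

[14] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," arXiv:1211.3729, 2012.

[15] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk-Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

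[16] W. Chen, S. Toueg and M. K. Aguilera, "On the quality of service of failure detectors," *IEEE Trans. Comput.*, vol. 51, 2002.

[17] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, vol. 2, 2003.

[18] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998, Sec. 2.2.
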